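# How many full recalculations does a fast bootstrap for robust regression need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast bootstrap for MM-regression solves a nonconvex problem on the original sample and on no bootstrap sample. We determine what this saving costs when confidence intervals for the MM-functional must be valid uniformly over a contamination neighborhood. We consider the usual bisquare estimate defined by global minimization, a small neighborhood of the normal linear model, and a dimension $p$ that is a small power of $n$. A procedure is given the exact estimates for the sample and for $B$ bootstrap samples, and may then run for polynomial time. Suppose that its intervals shrink to the target at distributions with well-separated minima and polynomially bounded leverage. If injective one-way functions exist, its worst-case asymptotic coverage is at most $1-2(1-2^{-B-1})/(B+1)$. A simple procedure attains this bound, with intervals of length $p^{O(1)}n^{-1/2}$ at those distributions. In this setting the worst-case coverage without recalculations is zero, and 39 recalculations are necessary and sufficient for 95% coverage. We also find the exact bound for resamples of any size proportional to $n$.

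*Key words and phrases.* Regression, MM-estimates, bootstrap, confidence intervals, computational lower bounds.

## 1. Introduction

S-estimates [Rousseeuw and Yohai (1984)] and MM-estimates [Yohai (1987)] are defined by nonconvex minimization problems, which the bootstrap has to solve again for every resample. Salibian-Barrera and Zamar (2002), henceforth SZ, showed how to avoid this. Their fast bootstrap replaces each recalculation by a weighted least squares step and a linear correction. They proved that it is consistent at a fixed distribution, in fixed dimension, under regularity conditions. For later developments see Basiri, Ollila and Koivunen (2016) and Huang, Muller and Tarr (2026).

In robust statistics the distribution is only known to lie in a neighborhood, so one would like coverage to hold uniformly over it. We ask whether any method can achieve this without giving up the speed of the fast bootstrap. There are three difficulties:

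- *Competing minima.* A small contamination can create distant minima whose values differ by less than the sampling error. The estimate may then lie at the wrong one.
- *Cost of a search.* Knowing the global minimum may be of no help in finding a competitor.
- *Chance agreement.* Exact recalculations expose a competitor only if one of them jumps to it.

We measure the combined effect exactly, for the standard bisquare MM-estimate, an $\epsilon$-neighborhood of the normal model with $\epsilon$ small, and $p=\lfloor n^a\rfloor$ with $a$ small. Suppose that $B$ exact bootstrap recalculations are available, and put
$$\alpha_B=\frac{2(1-2^{-B-1})}{B+1}.$$
Theorem 1 gives a polynomial-time procedure with uniform asymptotic coverage at least $1-\alpha_B$. Its intervals have length $2p^8/\sqrt n$ at *regular* distributions, those with well-separated minima and polynomially bounded leverage. Theorem 2 shows that, if injective one-way functions exist, no polynomial-time procedure with higher coverage can locate the target to better than order $\sqrt\epsilon$ at all regular distributions. That order is already attained by a trivial bias bound. The case $B=0$, where $\alpha_0=1$, covers the fast bootstrap and every polynomial-time modification of it.

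Earlier uniform results restrict the neighborhood. Salibian-Barrera and Zamar (2004) treat location, and Omelka and Salibian-Barrera (2010) treat regression with limits on the leverage of the contamination. We allow arbitrary leverage. The one-step and $k$-step bootstraps [Schucany and Wang (1991), Andrews (2002)] and the cheap bootstrap [Lam (2022)] save recalculations when the estimate is asymptotically normal. Kuchibhotla, Balakrishnan and Wasserman (2024) use few fits under a bound on the median bias. Competing minima violate these assumptions. Chen (2018) studies inference when an algorithm may return a local optimum.

On the computational side, Bernholt (2006) showed that several robust estimates are NP-hard to compute. Moitra and Rohatgi (2023) proved hardness of auditing the stability of least squares. Diakonikolas, Gao, Kane and Luo (2026) gave statistical query lower bounds for adaptive robust confidence sets. Our lower bound differs in that the exact estimate is supplied for free. We know of no earlier bound of this kind for bootstrap inference, nor of one with a matching constant.

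Section 2 gives the definitions, Section 3 the procedure and Section 4 an example that explains $\alpha_B$. The two theorems are in Sections 5 and 6, and Section 7 discusses their scope. All proofs are in the Appendix.

## 2. Definitions and notation

Let $(y_i,\mathbf z_i')'$, $1\le i\le n$, be independent with distribution $H$, and let $\mathbf x_i=(1,\mathbf z_i')'\in\mathbb R^p$. Under the central distribution $H_0$ we have $y=\mathbf x'\beta^\circ+e$, where $\mathbf z\sim N(0,I)$ and $e\sim N(0,1)$ are independent. The neighborhood is
$$\mathcal H_\epsilon=\{(1-\epsilon)H_0+\epsilon H^*:\ \beta^\circ\text{ and }H^*\text{ arbitrary}\}.$$

We use the loss functions of the simulations in SZ,
$$\rho_i(u)=1-(1-u^2/d_i^2)_+^3,\qquad d_0=1.54764,\quad d_1=4.685,$$
and write $\chi_i(u)=u\rho_i'(u)$. For a distribution $P$ let
$$L_i(\beta,s;P)=\int\rho_i\Big(\frac{y-\mathbf x'\beta}{s}\Big)dP,\qquad s(\gamma;P)=\inf\{s>0:L_0(\gamma,s;P)\le\tfrac12\}.$$
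The S-estimate $\gamma(P)$ minimizes $s(\cdot;P)$, and the minimum value is the S-scale $\sigma(P)$. The MM-estimate $\beta(P)$ is a global minimizer of $L_1(\cdot,\sigma(P);P)$. Put $\theta(P)=(\gamma(P),\beta(P))$. As in Theorem 1 of SZ, the target is the functional at $H$. We consider its first slope $\beta_{(2)}(H)$.

Fix an integer $B\ge0$ and positive rationals $a,\epsilon,\nu$, and let $p=\lfloor n^a\rfloor$. Let $P_0$ be the empirical distribution of the sample. Let $P_1,\dots,P_B$ be those of independent bootstrap samples of size $\lceil\nu n\rceil$, so that $\nu=1$ is the ordinary bootstrap. Write $\hat\theta_b=\theta(P_b)$ and $\hat\sigma_b=\sigma(P_b)$, and omit the index when $b=0$.

**Definition 1 (Fast procedure).** A *fast procedure with $B$ recalculations* is a randomized algorithm that receives the sample, the $B$ bootstrap samples and $(\hat\theta_b,\hat\sigma_b)$ for $0\le b\le B$, and returns an interval $I$. Its running time is polynomial in $n$ and in the length of the integer parts of its inputs.

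Real inputs are read in the usual way of computable analysis. A request for $k$ binary places costs $k$ steps and is answered to within $2^{-k}$, and guarantees must hold for every rule for choosing the answers. The procedure may draw further resamples, but it is not given their estimates.

**Definition 2 (Regular distribution).** For $\kappa>0$, let $\mathcal R_\kappa$ consist of those $H\in\mathcal H_\epsilon$ for which $H^*$ is concentrated on $\|\mathbf x\|\le p^5$ and, with $\sigma=\sigma(H)$ and for all $\gamma,\beta$,
$$L_0(\gamma,\sigma;H)-L_0(\gamma(H),\sigma;H)\ge\kappa\min(\|\gamma-\gamma(H)\|^2,1),$$
$$L_1(\beta,\sigma;H)-L_1(\beta(H),\sigma;H)\ge\kappa\min(\|\beta-\beta(H)\|^2,1).$$

These are the benign distributions: both minima are unique, nondegenerate and well separated.

**Definition 3 (Level and precision).** A procedure has *level* $1-\alpha$ if
$$\liminf_{n\to\infty}\ \inf_{H\in\mathcal H_\epsilon}P[\beta_{(2)}(H)\in I]\ge1-\alpha,$$
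where the infimum includes the choice of $\beta(H)$ when it is not unique. It has *precision* $\delta_n$ on $\mathcal R_\kappa$ if
$$\inf_{H\in\mathcal R_\kappa}P\big[\,|t-\beta_{(2)}(H)|\le\delta_n\text{ for all }t\in I\,\big]\to1.$$

Finally, with $Z$ standard normal, let
$$\alpha_B(\nu)=E\big[\Phi(\sqrt\nu\,|Z|)^B\big].\tag{2.1}$$
Since $\Phi(|Z|)$ is uniform on $[1/2,1]$, we have $\alpha_B(1)=\alpha_B$.

## 3. A checked fast procedure

The two stages of the MM-estimate can be merged into one criterion, similar in form to that of Mendes and Tyler (1996). For $\theta=(\gamma,\beta)$ let
$$Q(\theta;P)=\log s(\gamma;P)+L_1(\beta,s(\gamma;P);P).$$
Because $0\le\chi_i\le8/9$, we have, with $\sigma=\sigma(P)>0$,
$$Q(\theta;P)-\log\sigma-L_1(\beta,\sigma;P)\ \ge\ \tfrac19\log\frac{s(\gamma;P)}{\sigma}\ \ge\ \tfrac18\big\{L_0(\gamma,\sigma;P)-\tfrac12\big\}.\tag{3.1}$$
All three expressions vanish when $\gamma$ is an S-estimate. Hence the minimizers of $Q(\cdot;P)$ are exactly the pairs $\theta(P)$.

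The procedure makes three checks:

- (C1) $Q(\hat\theta;P_b)-Q(\hat\theta_b;P_b)\le n^{-2/3}$ for $b=1,\dots,B$.
- (C2) $\max_i\|\mathbf x_i\|\le3p^5$.
- (C3) The Hessian of $L_1(\cdot,\hat\sigma;P_0)$ at $\hat\beta$ has smallest eigenvalue at least $1/p$.

If all three hold, it returns $\hat\beta_{(2)}\pm p^8/\sqrt n$. Otherwise it returns the real line.

**Remark 1.** Only (C1) uses the recalculations. It asks whether the original fit is still nearly optimal on every resample.

**Remark 2.** The proof is unaffected if each threshold is changed by a factor between $1/2$ and $2$, so finite precision suffices. The scales in (C1) are found by bisection on $[0.99,1.01]$, and the check fails if there is no root there. The procedure is therefore fast.

## 4. An example

The following informal calculation explains (2.1). Suppose that $Q(\cdot;H)$ has three local minima, labeled $-1,0,1$, and that the middle one is lowest by a margin much smaller than $n^{-1/2}$. Suppose also that sampling error tilts the criterion, adding $jY_0/\sqrt n$ at minimum $j$, where $Y_0=Z$ is standard normal. The estimate then lies at $-1$ or at $1$, according to the sign of $Z$. It is wrong in both cases.

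On the $b$th resample the tilt is $Y_b=Z+Z_b/\sqrt\nu$, with independent standard normal $Z_b$. Given $Z$, this has the sign of $Z$ with probability $\Phi(\sqrt\nu|Z|)$. So all $B$ recalculations confirm the wrong answer with probability $\alpha_B(\nu)$. That the bootstrap probability of a region is uniform at a flat boundary is familiar from Efron, Halloran and Holmes (1996).

Theorem 1 shows that no other configuration of minima is worse. Theorem 2 shows that this configuration occurs in $\mathcal H_\epsilon$, and that the two unvisited minima can be hidden from every fast procedure.

## 5. Asymptotic properties of the checked procedure

Both theorems hold for $a\le a_0$ and $\epsilon\le\epsilon_0$, where $a_0$ and $\epsilon_0$ are positive absolute constants.

**Theorem 1 (Coverage and precision).** *Let $a\le a_0$ and $\epsilon\le\epsilon_0$. The procedure of Section 3 has level $1-\alpha_B(\nu)$. For every $\kappa>0$ it has precision $2p^8/\sqrt n$ on $\mathcal R_\kappa$.*

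**Remark 3.** The coverage statement makes no assumption on $H^*$. The minima may be degenerate, and there may be a continuum of them. No complexity assumption is used.

## 6. A lower bound for all fast procedures

An *injective one-way function* is a polynomial-time map, injective on each $\{0,1\}^k$, that no randomized polynomial-time algorithm inverts with nonnegligible probability at a uniform input. The existence of such a function is a standard assumption in cryptography [see Arora and Barak (2009), Chapter 9].

**Theorem 2 (Number of recalculations).** *Assume that an injective one-way function exists. Let $a\le a_0$ and $\alpha<\alpha_B(\nu)$. There is $c_*=c_*(\alpha,B,\nu)>0$ with the following property. For every $\epsilon\le\epsilon_0$ there is $\kappa>0$ such that no fast procedure with $B$ recalculations has both level $1-\alpha$ and precision $c_*\sqrt\epsilon$ on $\mathcal R_\kappa$.*

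The order $\sqrt\epsilon$ cannot be improved. By Lemma 1 below, $\hat\beta_{(2)}\pm C\sqrt\epsilon$ has level 1 and precision $2C\sqrt\epsilon$ for an absolute constant $C$. So the best precision at level $1-\alpha$ drops from order $\sqrt\epsilon$ to $p^{O(1)}n^{-1/2}$ exactly when $\alpha_B(\nu)\le\alpha$.

For $B\ge1$, the quantity $\alpha_B(\nu)$ exceeds $2^{-B}$ and tends to it as $\nu\to0$. Smaller resamples are therefore better at detecting competitors. Table 1 gives the resulting counts.

**Table 1.** *Recalculations that are necessary and sufficient for shrinking intervals, under the assumptions of Theorems 1 and 2*

| Level | Ordinary bootstrap ($\nu=1$) | Best fixed $\nu$ |
|---|---|---|
| 90% | 19 | 4 |
| 95% | 39 | 5 |
| 99% | 199 | 7 |

## 7. Some concluding remarks

The obstacle in Theorem 2 is purely computational. A procedure that could approximate the minimum of $Q$ would carry out (C1) on resamples of its own, and by Theorem 1 it could reach any level below 1. Some complexity assumption is therefore unavoidable. There is no conflict with the consistency theorem of SZ, in which $H$ and $p$ are fixed.

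The results have the following limits. They concern the globally minimizing MM-estimate, whereas software often computes a local minimum from the S-estimate. The recalculations are made on bootstrap samples, and not on datasets designed by the procedure. The statements are asymptotic, and we have not optimized $a_0$, $\epsilon_0$ or the factor $p^8$. In particular, the intervals of Theorem 1 are wider than those of the fast bootstrap.

## Appendix

**Proofs.** By equivariance we take $\beta^\circ=0$. Put $\mathcal S=[0.99,1.01]$, $r(\beta)=y-\mathbf x'\beta$, $Pf=\int f\,dP$ and $G_b=\sqrt n(P_b-H)$. Let $\operatorname{sd}$ denote standard deviation under $H$.

An event holds *w.h.p.* if its probability tends to 1 uniformly over the distributions considered. We write $X\lesssim r_n$ if $|X|\le p^{C'}r_n$ w.h.p. for an absolute constant $C'$. We choose $a_0$ so that each of the finitely many powers of $p$ that occur is $o(n^{1/200})$. Note that $p$ eventually exceeds every power of $\log n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $H$.

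The function $R_i(\beta,s)=L_i(\beta,s;H_0)$ is a smooth function of $s$, the squared intercept and the squared norm of the slopes, and this function does not involve $p$. Its Hessian at $\beta=0$ is $k_i(s)I$, where
$$k_i(s)=s^{-2}E\rho_i''(e/s)=E\chi_i(e/s)>0.$$
For $s\in\mathcal S$ we have $k_1(s)\le6/(d_1s)^2<0.279$. With $\varphi$ the normal density, Jensen's inequality in $u^2$ gives
$$k_0(s)=d_0s\int_{-1}^16u^2(1-u^2)^2\varphi(d_0su)\,du\ \ge\ \tfrac{32}{35}\,d_0s\,\varphi(d_0s/\sqrt3)>0.377.$$
Hence, for $s\in\mathcal S$ and $\beta$ in a ball of absolute radius about 0,
$$\nabla^2R_0\succeq0.37I,\qquad cI\preceq\nabla^2R_1\preceq0.28I.\tag{A.1}$$
Also $R_i(\beta,s)>R_i(0,s)$ for $\beta\ne0$, and $R_i\to1$ as $\|\beta\|\to\infty$. Therefore
$$R_i(\beta,s)-R_i(0,s)\ge c\min(\|\beta\|^2,1).\tag{A.2}$$
Let $K=\{\|\beta\|\le C_0\sqrt\epsilon\}$ and $\Theta=K\times K$. We choose absolute constants $C_0\ge1$ and $\epsilon_0$ so that the right side of (A.2) exceeds $8\epsilon$ outside $K$, (A.1) holds on $K$, and $K$ has diameter at most 1.

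For $\psi$ of bounded variation, the functions $\psi(r(\beta)/s)$ have uniform $L^2$ covering numbers at most $(C/\eta)^{Cp}$ [Nolan and Pollard (1987)]. This form of bound is preserved by finite sums and products, by bounded coefficients, and by factors $\mathbf v'\mathbf x\,1\{\|\mathbf x\|\le M\}/M$ with $\|\mathbf v\|\le1$. For such a class with $Pf^2\le\varrho^2$, Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014) bounds the empirical process $\mathbb G$ of $n$ observations from $P$ by
$$E\sup_f|\mathbb Gf|\le C\{\varrho\sqrt{p\log n}+p\log n/\sqrt n\}.\tag{A.3}$$
We apply (A.3) to the sample and, conditionally, to the resamples.

**Lemma 1.** *The following hold uniformly over $\mathcal H_\epsilon$.*

(a) *W.h.p., $\theta(H)$ and all $\hat\theta_b$ lie in $\Theta$, and for all $\gamma\in K$ the scales $s(\gamma;H)$ and $s(\gamma;P_b)$ lie in $\mathcal S$ and differ by at most $Cp/\sqrt n$.*

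(b) *For $\theta\in\Theta$ and $s=s(\gamma;H)$, put*
$$f_\theta=\rho_1(r(\beta)/s)+A_\theta\,\rho_0(r(\gamma)/s),\qquad A_\theta=\frac{1-H\chi_1(r(\beta)/s)}{H\chi_0(r(\gamma)/s)}.$$
*Then $|f_\theta|\le C$, $\sup_\Theta|G_bf_\theta|\lesssim1$ and*
$$\sup_\Theta|Q(\theta;P_b)-Q(\theta;H)-n^{-1/2}G_bf_\theta|\lesssim n^{-1}.$$

(c) *For any sequence $\varrho_n\geq 0$,*
$$\sup\{|G_b(f_\theta-f_{\theta'})|:\operatorname{sd}(f_\theta-f_{\theta'})\le\varrho_n\}\lesssim\varrho_n+n^{-1/4}.$$

**Proof.** Let $D$ be the supremum of $|(P_b-H)\psi(r(\beta)/s)|$ over $b,\beta,s$ and $\psi\in\{\rho_0,\rho_1,\chi_0,\chi_1\}$. By (A.3), $D\le p/\sqrt n$ w.h.p. For $P=H$ or $P_b$, the function $L_i(\cdot\,;P)$ is then within $2\epsilon$ of $R_i$. By (A.2),
$$L_i(\beta,s;P)-L_i(0,s;P)\ge c\min(\|\beta\|^2,1),\qquad\beta\notin K,\ s\in\mathcal S.\tag{A.4}$$
The constant $d_0$ is chosen so that $R_0(0,s)$ crosses $1/2$ at $s=1.000$, to three decimals. So for $\gamma\in K$ and $\epsilon_0$ small, $L_0(\gamma,\cdot\,;P)$ crosses $1/2$ inside $\mathcal S$. On $\mathcal S$ its derivative in $\log s$ is $-P\chi_0\le-c$. This proves (a).

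The second derivatives of $L_i$ in $\log s$ are bounded. Hence
$$\log s(\gamma;P_b)-\log s=\frac{(P_b-H)\rho_0(r(\gamma)/s)}{H\chi_0(r(\gamma)/s)}+O(D^2).$$
Expanding $Q$ in $\log s$ gives the last claim of (b), and the others follow from $H\chi_0\ge c$ and (A.3).

For (c), apply (A.3) to the centered differences. For $b\ge1$, first apply it to their squares, which shows that their second moments under $P_0$ are $\lesssim\varrho_n^2+n^{-1/2}$. □

**Lemma 2.** *Suppose that $H^*$ is concentrated on $\|\mathbf x\|\le p^5$.*

(a) *The Hessians in $\beta$ of $L_i(\beta,s;P_b)$ and $L_i(\beta,s;H)$ differ by $\lesssim n^{-1/2}$, uniformly in $\beta$ and $s\in\mathcal S$.*

(b) *Let $\Theta'\subset\Theta$ be compact, let $\theta'\in\Theta'$, and assume $Q(\theta;H)-Q(\theta';H)\ge c\|\theta-\theta'\|^2$ on $\Theta'$. If $\theta'_b$ minimizes $Q(\cdot;P_b)$ over $\Theta'$, then $\|\theta'_b-\theta'\|\lesssim n^{-1/4}$ and, for all $b,b'$,*
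$$Q(\theta'_b;P_{b'})-Q(\theta';H)-n^{-1/2}G_{b'}f_{\theta'}\lesssim n^{-3/4}.$$

**Proof.** The normal part of $H$ contributes an exponentially small amount outside $\|\mathbf x\|\le p^5$, and w.h.p. no observation lies there. So (a) follows from (A.3).

In (b), the first bound follows from $\sup_\Theta|Q(\cdot;P_b)-Q(\cdot;H)|\lesssim n^{-1/2}$. Since $H\|\mathbf x\|^2\lesssim1$, the map $\theta\mapsto f_\theta$ is Lipschitz into $L^2(H)$ with constant $\lesssim1$. By Lemma 1(b) and (c),
$$Q(\theta;P_{b'})-Q(\theta;H)-n^{-1/2}G_{b'}f_{\theta'}\lesssim n^{-3/4}$$
uniformly on a ball about $\theta'$ that contains all $\theta'_b$. Taking $b'=b$ and comparing $\theta'_b$ with $\theta'$ gives $0\le Q(\theta'_b;H)-Q(\theta';H)\lesssim n^{-3/4}$. The claim follows. □

The next lemma combines standard facts. A *formula* is a probability distribution on clauses of three literals, possibly repeated, in variables $w\in\{\pm1\}^m$. Its value $\operatorname{val}(w)$ is the probability that $w$ satisfies a random clause.

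**Lemma 3.** *Assume that an injective one-way function exists. There are an absolute constant $\eta_0>0$ and two polynomial-time samplers with the following properties, for a security parameter $k$ and any sufficiently large polynomial $m=m(k)$. Both produce formulas whose clauses have probability at least $1/(4m)$.*

(a) *The first produces a* planted *formula together with its unique solution, that is, the only $w$ with $\operatorname{val}(w)=1$.*

(b) *The second produces an* empty *formula, for which $\operatorname{val}(w)\le1-\eta_0$ for all $w$.*

(c) *No randomized polynomial-time algorithm distinguishes the two kinds of formula with nonnegligible advantage.*

**Proof.** Let $F$ be the function, and let $v,v'$ be uniform on $\{0,1\}^k$. By Goldreich and Levin (1989), the triples $(F(v),v',\langle v,v'\rangle)$ and $(F(v),v',1+\langle v,v'\rangle)$, with arithmetic modulo 2, are indistinguishable in the sense of (c). Call $\bar v$ a witness for a triple if $F(\bar v)$ is its first entry and $\langle\bar v,v'\rangle$ is its last. By injectivity the first triple has exactly one witness and the second has none.

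The PCP theorem [Arora and Safra (1998), Arora et al. (1998); see Arora and Barak (2009), Chapter 11] maps a triple in polynomial time to a list of clauses. It also maps a witness in polynomial time to an assignment that satisfies the list. If there is no witness, every assignment violates a fraction at least $2\eta_0$ of the list.

Form a second list that encodes, gate by gate, a circuit that verifies the witness and computes this assignment. Identify the variables of the first list with the output wires, and pad to $m$ variables with unit clauses. The solutions of the second list correspond bijectively to witnesses. Give each list total probability $1/2$, spread uniformly. For large $m$ each list has at most $2m$ clauses. □

**Proof of Theorem 2.** The idea of encoding logical constraints as linear equations to be fitted goes back to work on maximum feasible subsystems [Amaldi and Kann (1995)].

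*Step 1. The distributions.* Fix an integer $t$ with $(1-\eta_0)^t\le0.01$. Let $\zeta\le0.01$ be a small rational, to be chosen in terms of $\alpha,B,\nu$ only. Take a rational $g\in[\zeta^2\sqrt\epsilon/2,\ \zeta^2\sqrt\epsilon]$ and put
$$m=p-2,\qquad\lambda=m^{-2},\qquad\Lambda=m^4,\qquad h_j=g(1+j\zeta),\quad j=-1,0,1.$$
Take three formulas $\phi_j$, each planted or empty, and three masses $q_j\in[0.155g^2,0.165g^2]$. The measure $\epsilon H^*$ has three parts.

(i) *Uniform points*, of mass $\epsilon/2$. Here $\mathbf z=(1/g,0,\dots,0)$ and $y$ is uniform on $[-10,10]$.

(ii) *Test points of type $j$*, drawn with mass $8^tq_j$. Draw $t$ independent clauses of $\phi_j$, and let $i_1,\dots,i_{3t}$ be the variables in their positions. Draw independent uniform signs $v_1,\dots,v_{3t}$. If the three signs of some clause falsify it, output the remote point in (iii) instead. Otherwise draw $\xi_0,\dots,\xi_{3t}$ independently and uniformly on $[1,2]$, and output
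$$\mathbf z=\Lambda\Big(\xi_0,\ \sum_{k\ge1}\xi_kv_k\mathbf e_{i_k}\Big),\qquad y=\Lambda\Big(\xi_0h_j+\lambda\sum_{k\ge1}\xi_k\Big),$$
where $\mathbf e_i$ are the unit vectors of $\mathbb R^m$.

(iii) The *remote point* $\mathbf z=0$, $y=100$, which receives the remaining mass.

For small $\zeta$ the remaining mass is positive. For large $n$ all these points have $\|\mathbf x\|\le p^5$.

Write $\beta=(u,h,\omega)$ with $\omega\in\mathbb R^m$. A test point of type $j$ has residual
$$r(\beta)=-u+\Lambda\Big\{\xi_0(h_j-h)+\sum_{k\ge1}\xi_k(\lambda-v_k\omega_{i_k})\Big\}.\tag{A.5}$$
Say that it *matches* $w$ if $v_k=w_{i_k}$ for all $k$. The test points of type $j$ that match $w$ have mass $q_j\operatorname{val}_j(w)^t$.

Let $U=\{\|\beta\|\le g/(20t)\}$. If $\phi_j$ is planted, with solution $w^j$, let $\beta^j=(0,h_j,\lambda w^j)$ and
$$U_j=\Big\{|u|\le g,\quad\|(h,\omega)-(h_j,\lambda w^j)\|_\infty\le\frac1{20t\Lambda}\Big\}.$$
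These sets lie in $K$. The following facts hold for $s\in\mathcal S$ and large $n$.

- The remote point has loss 1 on $K$.
- The mean loss of the uniform points is constant for $|u+h/g|\le5$, in particular on $U$ and $U_j$, and is no smaller elsewhere.
- On $U$ the braces in (A.5) exceed $g/2$, so all test points have loss 1.
- On $U_j$ the braces are at least $\zeta g/2$ in absolute value for the other types, and at least $\lambda$ for points of type $j$ that do not match $w^j$. All these points have loss 1.
- On $U_j$ the points of type $j$ that match $w^j$ have $|r|\le1$, where $\rho_1(\cdot/s)$ is convex. They have $r=0$ at $\beta^j$.

By (A.1), therefore,
$$\nabla^2L_0(\cdot,s;H)\succeq cI\ \text{ on }U,\qquad\nabla^2L_1(\cdot,s;H)\succeq cI\ \text{ on }U_j.\tag{A.6}$$

*Step 2. The objective functions.* Let $\sigma\in\mathcal S$ solve $L_0(0,\sigma;H)=1/2$. It does not depend on the formulas or on the $q_j$. Abbreviate $L_i(\beta,\sigma;H)$ to $L_i(\beta)$, and put
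$$D_i(\beta)=(1-\epsilon)\{R_i(\beta,\sigma)-R_i(0,\sigma)\}.$$
Let $\Gamma_{ij}(\beta)$ be the integral of $1-\rho_i(r(\beta)/\sigma)$ over the test points of type $j$. On $K$,
$$L_i(\beta)-L_i(0)\ge D_i(\beta)-\sum_j\Gamma_{ij}(\beta),$$
with equality on $U$ and $U_j$. By (A.1) and symmetry, for $\epsilon_0$ small,
$$D_0(\beta)\ge0.18\|\beta\|^2,\qquad D_1(0,h,0)+c(u^2+\|\omega\|^2)\le D_1(\beta)\le0.14\|\beta\|^2.$$

Suppose that one of the differences $h_j-h$ or $\lambda-v_k\omega_{i_k}$ in (A.5) has absolute value at least $\lambda$. Given everything except its multiplier $\xi$, the residual is then uniform on an interval of length at least $m^2$. So the loss is below 1 with probability at most $10m^{-2}$. This applies to every point that does not match $\operatorname{sign}\omega$. Thus
$$\Gamma_{ij}\le Cm^{-2}\ \text{ if }|h-h_j|\ge\lambda,\qquad\Gamma_{ij}\le q_j\operatorname{val}_j(\operatorname{sign}\omega)^t+Cm^{-2}\ \text{ always}.\tag{A.7}$$

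If $\phi_j$ is planted and $(h,\omega)$ violates the constraint in the definition of $U_j$, then
$$\Gamma_{1j}\le q_j-c/m.\tag{A.8}$$
When $\operatorname{sign}\omega\ne w^j$ this follows from (A.7), because $\operatorname{val}_j\le1-1/(4m)$. Otherwise some coordinate of $(h,\omega)$ is off by more than $1/(20t\Lambda)$. Every variable occurs in some clause, since the solution is unique. So a fraction at least $1/(4m)$ of the matching points involve that coordinate. Their residuals are conditionally uniform on intervals of length at least $1/(20t)$, so their mean loss is at least $c$. This proves (A.8).

We next claim that $\sum_j\Gamma_{0j}(\gamma)\le0.17\|\gamma\|^2$ on $K$. The sum vanishes on $U$. Outside $U$ it is $o(1)$ unless $|h-h_j|<\lambda$ for some $j$. In that case it is at most $0.165g^2+o(1)$, while $\|\gamma\|\ge0.99g-\lambda$. This proves the claim, and so
$$L_0(\gamma)-L_0(0)\ge0.01\|\gamma\|^2\quad\text{on }K.\tag{A.9}$$
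With (A.4), this shows that $\gamma(H)=0$ and $\sigma(H)=\sigma$.

Now let $\phi_j$ be planted. Then $L_1(\beta^j)-L_1(0)=D_1(\beta^j)-q_j\le-0.01g^2$. Suppose that $\beta\in K$ and that $h$ is not within $\lambda$ of $h_l$ for any planted $\phi_l$. By (A.7) and the choice of $t$, $L_1(\beta)-L_1(0)\ge-0.002g^2$. Hence
$$L_1(\beta)-L_1(\beta^j)\ge0.008g^2.\tag{A.10}$$
If instead $\beta\in K$ and $|h-h_j|<\lambda$, then (A.7) gives
$$L_1(\beta)-L_1(\beta^j)\ge c(u^2+\|\omega\|^2)-Cm^{-2}.\tag{A.11}$$
If in addition $\beta\notin U_j$, then either $|u|>g$ or (A.8) applies. So
$$L_1(\beta)-L_1(\beta^j)\ge c(u^2+\|\omega\|^2+1/m).\tag{A.12}$$

Let $\bar\beta^j$ minimize $L_1$ over $U_j$, with value $V_j$. By (A.11), $\bar\beta^j=(0,h_j,0)+O(1/m)$ and
$$V_j=L_1(0)+D_1(0,h_j,0)-q_j+o(1).\tag{A.13}$$

Suppose that at least one formula is planted. By (3.1), (A.9), (A.10) and (A.12), $Q(\cdot;H)$ exceeds its minimum by at least $c/m$ on the part of $\Theta$ outside the sets $U\times U_j$. By Lemma 1, w.h.p.
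$$\text{every }\hat\theta_b\text{ lies in }U\times U_j\text{ for some planted }\phi_j.\tag{A.14}$$

*Step 3. One planted formula, or three.* Suppose that only $\phi_j$ is planted. Then $\beta(H)=\bar\beta^j$, and $H\in\mathcal R_\kappa$ for some $\kappa>0$ that does not depend on $n$, the formulas or the masses. For $L_0$ this follows from (A.9) and (A.4). For $L_1$, use (A.6) on $U_j$, (A.10) and (A.12) on the rest of $K$, and (A.4) outside $K$.

Suppose now that all three formulas are planted, and put $q_0=0.16g^2$. The value $V_j$ depends on the masses only through $q_j$, and is 1-Lipschitz in it. Also $D_1(0,h_{\pm1},0)-D_1(0,h_0,0)=O(\zeta g^2)$. By (A.13), for small $\zeta$, $V_{\pm1}-V_0$ changes sign as $q_{\pm1}$ crosses its range. So there are $q_{\pm1}$ on a fixed grid of mesh $1/n$ with
$$V_0<V_{\pm1}\le V_0+1/n.$$
Call the resulting distribution *tied*. It has $\beta(H)=\bar\beta^0$, so that $\beta_{(2)}(H)=h_0+o(1)$.

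*Step 4. Chance agreement.* Let $H$ be tied, and let $f_j=f_{(0,\bar\beta^j)}$. By (3.1) and (A.6), Lemma 2(b) applies on $U\times U_j$. It gives
$$\sqrt n\Big\{\min_{U\times U_j}Q(\cdot;P_b)-\log\sigma-V_0\Big\}=G_bf_j+o_P(1).\tag{A.15}$$
Write $f_{\pm1}-f_0=W\pm T$. We claim that, with absolute constants,
$$\operatorname{sd}(T)\ge c\zeta\sqrt\epsilon,\qquad\operatorname{sd}(W)\le C\zeta^2\sqrt\epsilon.\tag{A.16}$$

Consider the differences between the three functions $\rho_1(r(\bar\beta^j)/\sigma)$. On the normal part they have second moment $O(g^2)$. On the test and remote points they vanish outside a set of mass $O(g^2)$. The same is true for $\chi_1$, whose mean over the uniform points does not depend on $j$. Hence the coefficients $A_\theta$ of the three functions $f_j$ differ by $O(g)$.

On the uniform points $r(\bar\beta^j)=y-1-j\zeta+o(1)$. There
$$T=-\frac\zeta\sigma\,\rho_1'\Big(\frac{y-1}\sigma\Big)+O(\zeta^2),\qquad W=O(\zeta^2).$$
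These points have mass $\epsilon/2$, and $g\le\zeta^2\sqrt\epsilon$. This proves (A.16).

The function $T$ is bounded. By the central limit theorem, applied to the sample and conditionally to the resamples, the variables $G_bT/\operatorname{sd}(T)$ converge jointly to $Y_0=Z$ and $Y_b=Z+Z_b/\sqrt\nu$. The limits all have the same sign with probability $\alpha_B(\nu)$. By (A.16) and Chebyshev's inequality, outside an event of probability $C\sqrt\zeta+o(1)$, where $C=C(B,\nu)$, we have for all $b$
$$|G_bT|>2\sqrt\zeta\operatorname{sd}(T),\qquad|G_bW|\le\sqrt\zeta\operatorname{sd}(T).$$
Let $E_j$ be the event that all $B+1$ estimates lie in $U\times U_j$. Then (A.14) and (A.15) give
$$P(E_1\cup E_{-1})\ge\alpha_B(\nu)-C\sqrt\zeta-o(1).\tag{A.17}$$

*Step 5. Simulating the recalculations.* Suppose that we know the three formulas, the masses and the solution $w^j$ of one planted formula. We can generate the sample and the resamples to any requested accuracy in polynomial time, apart from an event of negligible probability.

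W.h.p. we can do the same for the minimizer of $Q(\cdot;P_b)$ over $U\times U_j$ and its scale. Indeed, by Lemma 2(a), (A.6) also holds for each $P_b$, and the derivatives are bounded by a power of $p$. The scale is the root in $\mathcal S$ of $\min_UL_0(\cdot,s;P_b)=1/2$, and the left side has slope at most $-c$. The two regression vectors solve strongly convex problems on a ball and on a box. Bisection and projected gradient steps therefore give $k$ binary places in time polynomial in $n$ and $k$. We stop the computation if it exceeds this time.

Let $\mathcal A$ be a fast procedure. Run it with these restricted minimizers in place of the true estimates. Let $\pi_j$ be the probability that it fails to return an interval inside $h_j\pm\zeta g/2$. On $E_j$, apart from an event of probability $o(1)$, the simulated answers are correct answers.

*Step 6. The contradiction.* Put $\eta=(\alpha_B(\nu)-\alpha)/4$, and choose $\zeta$ so that $C\sqrt\zeta\le\eta$ in (A.17). Let $c_*=\zeta^3/8$, so that $c_*\sqrt\epsilon\le\zeta g/4$. Suppose that $\mathcal A$ has level $1-\alpha$ and precision $c_*\sqrt\epsilon$ on $\mathcal R_\kappa$.

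If only $\phi_j$ is planted, then $E_j$ holds w.h.p. by (A.14), and $H\in\mathcal R_\kappa$. Hence $\pi_j\to0$, uniformly in the formulas and the masses.

If $H$ is tied, answer the requests of $\mathcal A$ by the $j$th simulation on $E_j$, $j=\pm1$, whenever that simulation is correct. Use any correct answers otherwise. An interval inside $h_{\pm1}\pm\zeta g/2$ misses $\beta_{(2)}(H)$, so
$$\alpha+o(1)\ge P(E_1\cup E_{-1})-\pi_1-\pi_{-1}.$$
Thus, for large $n$ and any three planted formulas, $\pi_j\ge\eta$ for some $j=\pm1$ and some masses on the grid.

Take $n$ to be a sufficiently large power of the security parameter. We are given two independent formulas, both planted or both empty. Choose $j=\pm1$ at random, generate a planted $\phi_j$ with its solution, and put the given formulas in the other two positions. For each of the $O(n^2)$ choices of masses on the grid, estimate $\pi_j$ from $n$ runs. Answer "planted" if some estimate exceeds $\eta/2$.

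This takes polynomial time. By Hoeffding's inequality, the answer is "planted" with probability at least $1/2-o(1)$ in the first case and $o(1)$ in the second. Replacing the two formulas one at a time, we contradict Lemma 3(c). □

Theorem 1 rests on two Gaussian inequalities. In both, $Z,Z_1,\dots,Z_B$ are independent standard normal vectors of any finite dimension, $Y_0=Z$ and $Y_b=Z+Z_b/\sqrt\nu$.

The proof of the first uses a Lipschitz property known from randomized smoothing [Cohen, Rosenfeld and Kolter (2019), Salman et al. (2019)]. It also uses conditioning on lines, as in Lee, Sun, Sun and Taylor (2016).

**Lemma 4.** *Let $\eta\ge0$. Let $A_1,\dots,A_M$ be disjoint Borel sets with $A_k\subset\{z:u_k'z\ge-\eta\}$ for unit vectors $u_k$. The probability that $Y_0,\dots,Y_B$ all lie in the same $A_k$ is at most $\alpha_B(\nu)+\eta$.*

**Proof.** Put $\pi_k(z)=P(z+Z_1/\sqrt\nu\in A_k)$ and $\pi=\max_k\pi_k$. The probability is at most $E\pi(Z)^B$. By the Neyman–Pearson lemma,
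$$\pi_k(z')\ge\Phi\big(\Phi^{-1}(\pi_k(z))-\sqrt\nu\,\|z-z'\|\big).$$
The sets $O_k=\{\pi_k>1/2\}$ are open and disjoint, and $O_k\subset\{u_k'z>-\eta\}$. If $t>0$ and $\pi_k(z)>\Phi(\sqrt\nu t)$, then the segment from $z-tu_k$ to $z$ lies in $O_k$.

Consider a line parallel to $u_k$, with coordinate $u_k'z$. It meets $O_k$ in disjoint intervals $(l,l')$ with $l\ge-\eta$. In each of them, the points with $\pi_k>\Phi(\sqrt\nu t)$ lie in $(l+t,l')$. Put $\bar\Phi=1-\Phi$. The ratio of the normal measures of $(l+t,l')$ and $(l,l')$ is at most
$$\frac{\bar\Phi(l+t)}{\bar\Phi(l)}\le\frac{\bar\Phi(t-\eta)}{\bar\Phi(-\eta)}\le2\bar\Phi(t)+\eta,$$
by the log-concavity of $\bar\Phi$. Integrate over the lines and sum over $k$. Since the $O_k$ are disjoint,
$$P[\pi(Z)>\Phi(\sqrt\nu t)]\le2\bar\Phi(t)+\eta.$$
So every upper tail probability of $\pi(Z)$ exceeds that of the variable $\Phi(\sqrt\nu|Z|)$ in (2.1) by at most $\eta$. Integrating the tails proves the lemma. □

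The second inequality allows approximate agreement among very many candidates. The random partition in its proof is that of Miller, Peng and Xu (2013).

**Lemma 5.** *Let $X_j(z)=\mu_j+\mathbf f_j'z$ for $0\le j\le N$, where $\mu_0=0$, $\mathbf f_0=0$, $\mu_j\ge0$ and $\|\mathbf f_j\|\le C$. Let $0<\tau<1/e$ and $\ell=\log((N+1)/\tau)$. Call $j$ good at $z$ if $X_j(z)\le\min_kX_k(z)+\tau$. The probability that some $j$ with $\|\mathbf f_j\|\ge\tau^{1/5}$ is good at all of $Y_0,\dots,Y_B$ is at most*
$$\alpha_B(\nu)+C'\ell^{3/2}\tau^{1/20},$$
*where $C'$ depends only on $B$, $\nu$ and $C$.*

**Proof.** Put $\delta=\tau^{1/5}$, $\varrho=\tau^{1/4}$ and $s=\tau^{1/3}$. We may assume $s+\varrho\ell\le\delta/2$, since otherwise the bound is trivial. Let $M(z)=\min_jX_j(z)$, and let $k(z)$ be the first index that attains it.

Fix $Y=Y_b$. Let $E$ be the event that some $j$ that is good at $Y$ has $\|\mathbf f_j-\mathbf f_{k(Y)}\|>s$. Let $Z'$ be an independent standard normal vector, and let $h=2\sqrt{2\pi}\,\tau/s$. For $k=k(Y)$ and any good $j$,
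$$M(Y)-M(Y+hZ')\ge-h\mathbf f_k'Z'+\big(h(\mathbf f_k-\mathbf f_j)'Z'-\tau\big)_+.$$
So the left side has expectation at least $\tau P(E)$. On the other hand, $Y+hZ'$ is distributed as $\vartheta Y$ with $1\le\vartheta\le1+h^2/2$. The expectation is therefore at most $(h^2/2)E\max_j|\mathbf f_j'Y|\le Ch^2\sqrt\ell$. Hence
$$P(E)\le C\sqrt\ell\,\tau/s^2.\tag{A.18}$$

Next take independent exponential variables $e_0,\dots,e_N$ with mean $\varrho$. Assign to each $k$ the *center* $i$ that maximizes the score $e_i-\|\mathbf f_k-\mathbf f_i\|$. Except with probability $\tau$, we have $\max_ie_i\le\varrho\ell$, and then every $\mathbf f_k$ is within $\varrho\ell$ of the vector of its center.

By lack of memory, for fixed $k$ the two highest scores differ by at most $4s$ with probability at most $4s/\varrho$. Apply this to $k(Y_0)$, which is independent of the $e_i$. Except with probability $4s/\varrho$, all indices whose vectors are within $2s$ of $\mathbf f_{k(Y_0)}$ have the same center.

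Finally, except with probability $C\tau$,
$$|(\mathbf f_i-\mathbf f_k)'Y_b|\le C\sqrt\ell\,\|\mathbf f_i-\mathbf f_k\|\quad\text{for all }i,k,b.$$

Discard all these exceptional events, and suppose that $j$ is as in the statement. Then every $\mathbf f_{k(Y_b)}$ is within $s$ of $\mathbf f_j$. So the indices $k(Y_b)$ share a center $i$, and $\|\mathbf f_i\|\ge\delta/2$. Since $M\le X_0=0$ and $\mu_k\ge0$, we have $\mathbf f_{k(Y_b)}'Y_b\le0$. Therefore all the $Y_b$ lie in
$$A_i=\{z:\ k(z)\text{ has center }i,\ \ \mathbf f_i'z\le C\varrho\ell^{3/2}\}.$$
Given the $e_i$, the sets $A_i$ with $\|\mathbf f_i\|\ge\delta/2$ satisfy the assumptions of Lemma 4 with $\eta=2C\varrho\ell^{3/2}/\delta$. Adding this error to (A.18) and the other exceptional probabilities completes the proof. □

**Proof of Theorem 1.** Fix $H\in\mathcal H_\epsilon$ and a minimizer $\theta^0=\theta(H)$.

*Step 1. The global check.* We show that, uniformly in $H$,
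$$P\big[\text{(C1) holds and }\operatorname{sd}(f_{\hat\theta}-f_{\theta^0})>n^{-1/60}\big]\le\alpha_B(\nu)+o(1).\tag{A.19}$$

By the covering bound, $\Theta$ can be split into $N+1\le\exp(Cp\log n)$ cells of diameter at most $n^{-1/4}$ for the semimetric $\operatorname{sd}(f_\theta-f_{\theta'})$. Represent the cell of $\theta^0$ by $\theta^0$. Represent each other cell by a point $\theta^j$ at which $Q(\cdot;H)$ is within $1/n$ of its infimum over that cell. Put
$$g_j=f_{\theta^j}-f_{\theta^0},\qquad\mu_j=\sqrt n\{Q(\theta^j;H)-Q(\theta^0;H)\}\ge0,\qquad X_{bj}=\mu_j+G_bg_j.$$
Let $J=\{j:\operatorname{sd}(g_j)\ge n^{-1/60}/2\}$. If $J$ is empty, the event in (A.19) has probability $o(1)$. Otherwise define
$$\Psi=\min_{j\in J}\sum_{b=0}^BX_{bj}-\sum_{b=0}^B\min_kX_{bk}.$$

On the event in (A.19), the cell $j$ that contains $\hat\theta$ belongs to $J$. By Lemma 1(b) and (c), w.h.p. on this event $X_{bj}\le\min_kX_{bk}+2n^{-1/6}$ for every $b$. Hence $\Psi\le\tau:=n^{-1/10}$.

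We pass to Gaussian vectors by the Lindeberg method with a smoothed minimum [Chatterjee (2005), Chernozhukov, Chetverikov and Kato (2013)]. Replace each minimum $\min_jx_j$ in $\Psi$ by $-\lambda^{-1}\log\sum_je^{-\lambda x_j}$, where $\lambda=(B+1)\log(N+1)/\tau$. This changes $\Psi$ by at most $\tau$. Composing with a smooth cutoff, we obtain a function $F$ with
$$1\{\Psi\le\tau\}\le F\le1\{\Psi\le4\tau\}.$$
For $k=2,3$, the absolute values of its partial derivatives of order $k$ have sum $\lesssim\tau^{-k}$.

Let $\Sigma$ be the covariance matrix of $(g_j)$ under $H$. Given the sample, the vectors $(\sqrt n(P_b-P_0)g_j)_j$, $b\ge1$, are independent normalized sums of centered vectors with bounded coordinates. By Hoeffding's inequality, their covariance matrices differ entrywise from $\Sigma/\nu$ by $\lesssim n^{-1/2}$.

Replace their summands one at a time by Gaussian vectors, so that each sum becomes $N(0,\Sigma/\nu)$. Then do the same for $(G_0g_j)_j$, with covariance $\Sigma$. By Taylor's formula, the total change in the expectation of $F$ is
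$$\lesssim\tau^{-2}n^{-1/2}+\tau^{-3}n^{-1/2}\log^{3/2}(N+2),$$
which tends to 0.

After the replacement $X_{bj}=\mu_j+\mathbf f_j'Y_b$, with $\|\mathbf f_j\|=\operatorname{sd}(g_j)$. If $\Psi\le4\tau$, some $j\in J$ is good at every $Y_b$ with tolerance $4\tau$. For large $n$ we have $n^{-1/60}/2\ge(4\tau)^{1/5}$, so Lemma 5 applies. Its error term is $\lesssim n^{-1/200}$, which proves (A.19).

*Step 2. From losses to coefficients.* Let $\theta,\theta'\in\Theta$ have scales $s=s(\gamma;H)$ and $s'=s(\gamma';H)$. We claim that
$$\|\beta-\beta'\|\le C\{\operatorname{sd}(f_\theta-f_{\theta'})+|s-s'|\}.\tag{A.20}$$
Put $f=f_\theta-f_{\theta'}$. Let $E$ be the set of $\mathbf x$ for which $\mathbf x'\beta$, $\mathbf x'\beta'$, $\mathbf x'\gamma$ and $\mathbf x'\gamma'$ are all at most $0.1$ in absolute value. Then $H_0(E^c)\le C\epsilon$.

Take $\mathbf x\in E$ and $y\in[2.5,3.5]$. At $y+3.5$ all four losses equal 1. At $y$ the two $\rho_0$ losses equal 1, and the arguments of $\rho_1$ lie in $[2.3,3.7]$, where $\rho_1'\ge c$. Hence
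$$|f(y,\mathbf x)-f(y+3.5,\mathbf x)|\ge c|\mathbf x'(\beta-\beta')|-C|s-s'|.$$
Under $H_0$, $y$ is independent of $\mathbf x$ and has density bounded below on $[2.5,7]$. Also $\operatorname{Var}_Hf\ge(1-\epsilon)\operatorname{Var}_{H_0}f$. Therefore
$$H_0\big[1_E\{\mathbf x'(\beta-\beta')\}^2\big]\le C\{\operatorname{Var}_Hf+(s-s')^2\}.$$
Since $H_0(\mathbf x'\mathbf v)^2=\|\mathbf v\|^2$ and $H_0(\mathbf x'\mathbf v)^4\le3\|\mathbf v\|^4$, the left side is at least $\|\beta-\beta'\|^2/2$ when $\epsilon_0$ is small. This proves (A.20).

By Lemma 1(a), w.h.p. both $\hat\sigma$ and $s(\hat\gamma;H)$ are within $Cp/\sqrt n$ of $\sigma=\sigma(H)$. Put $\Delta=\|\hat\beta-\beta(H)\|$. Then (A.19) and (A.20) give
$$P[\text{(C1) holds and }\Delta>Cn^{-1/60}]\le\alpha_B(\nu)+o(1).\tag{A.21}$$

*Step 3. The local checks.* If $H(\|\mathbf x\|>3p^5)>n^{-1}\log n$, then (C2) fails with probability at least $1-1/n$, and the interval is the real line. So assume the contrary. Suppose that (C2) and (C3) hold and that $\Delta\le Cn^{-1/60}$.

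The Hessian of $L_1(\cdot,\hat\sigma;P_0)$ is Lipschitz with constant $Cp^{15}$. It is therefore at least $I/(2p)$ on the segment from $\hat\beta$ to $\beta(H)$. The gradient vanishes at $\hat\beta$.

Put $l_{\beta,s}=\rho_1(r(\beta)/s)1\{\|\mathbf x\|\le3p^5\}$. By (A.3) and the bound on $\hat\sigma-\sigma$, w.h.p.
$$\sup_\beta\|P_0\nabla l_{\beta,\hat\sigma}-H\nabla l_{\beta,\sigma}\|\le Cp^6/\sqrt n.$$
Since $\beta(H)$ minimizes $L_1(\cdot,\sigma;H)$,
$$\frac{\Delta^2}{4p}\le P_0(l_{\beta(H),\hat\sigma}-l_{\hat\beta,\hat\sigma})\le H(l_{\beta(H),\sigma}-l_{\hat\beta,\sigma})+\frac{Cp^6\Delta}{\sqrt n}\le\frac{\log n}n+\frac{Cp^6\Delta}{\sqrt n}.$$
Thus $\Delta\le p^8/\sqrt n$ for large $n$, and the interval covers $\beta_{(2)}(H)$. With (A.21), this proves the statement on the level.

*Step 4. Regular distributions.* Let $H\in\mathcal R_\kappa$. By (3.1), Lemma 2(b) applies with $\Theta'=\Theta$. It shows that the differences in (C1) are $\lesssim n^{-3/4}$ and that $\Delta\lesssim n^{-1/4}$. So (C1) holds w.h.p., and clearly (C2) does too.

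The Hessian of $L_1(\cdot,\sigma;H)$ at $\beta(H)$ is at least $2\kappa I$, and it is Lipschitz in $(\beta,s)$ with constant $\lesssim1$. By Lemma 2(a), (C3) holds w.h.p. Step 3 now gives $\Delta\le p^8/\sqrt n$ w.h.p. Hence the interval lies within $2p^8/\sqrt n$ of $\beta_{(2)}(H)$. □
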